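# Network Error Correction Flow Against General Byzantine Adversaries Can Require Exponential Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Byzantine adversary controls one edge set from a known family $\mathcal A$, which need not be a threshold family. Reliable transmission is feasible exactly when no two of these sets together separate the source from the sink. This paper studies how expensive it can be when every edge has unit price. In any feasible network, $|\mathcal A|$ times the message rate on each edge suffices. We show that this dependence on $|\mathcal A|$ is unavoidable: in some feasible two-way networks with $n=O(\log^2|\mathcal A|)$ edges, every code sends $\Omega(|\mathcal A|)=2^{\Omega(\sqrt n)}$ bits per message bit. The bound holds for every message length and for interactive randomized codes with error probability $1/3$. It holds even if the source and the sink share a key and know the attacked edges, provided that the relays hold no pre-distributed keys. A bound exponential in $|\mathcal V|^{1/3}$ follows for acyclic networks in which each node has at most one traitor among its in-neighbors. For deterministic zero-error codes, the worst-case minimum cost is $2^{\Theta(n)}$ times the rate, and the worst-case benefit of intermediate recoding is $2^{\Theta(n)}$. For these codes we also show that approximating the minimum cost within a computable factor $2^{o(n)}$ would compute the broadcast rate of every index coding problem to any precision.**

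***Index Terms*—Byzantine adversary, network error correction, minimum cost, communication lower bound, reliable message transmission, index coding.**

## I. Introduction

NETWORK error correction protects a message against an adversary that rewrites the signals on some edges. When the edges have equal capacities and any $z$ of them may be attacked, the capacity is given by a cut-set formula [2]. With unequal capacities or attacked nodes, nonlinear operations inside the network become necessary [3], [4]. Restricted adversaries were studied in [5], [6]. Deciding whether a given rate is feasible against a general adversary is at least as hard as multiple-unicast network coding [7].

Xiao, Li, Zhao, Xu, and Wang [1] asked for the cheapest flow that supports a given rate against a general family $\mathcal A$ of attack sets. They proved that a flow exists exactly when no two attack sets together contain a source-sink cut. Their code repeats the message on every path, so it may load an edge with exponentially many copies. Their lower bounds, on the other hand, never exceed one copy per edge in total. They left the general minimum cost problem open.

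The same gap appears in secure message transmission [8]. General adversary structures [9] were brought to this problem in [10], [11], where the tolerable structures are characterized. The general protocols known to us communicate an amount that grows with the number of attack sets or paths. A counting argument in [9] shows that some structures admit no short protocol description, but it does not bound communication. On complete networks, Byzantine agreement against a general adversary needs only polynomial communication [12]. To the best of our knowledge, no superpolynomial communication lower bound was available for reliable transmission in a known network.

*Example 1:* Two parallel edges enter a relay, and either one may be attacked. The relay may receive two plausible messages, and it must then pass on both. After $d$ such stages in series, the last relay must pass on $2^d$ messages. This alone proves nothing about the minimum cost, because two attack sets cover a stage and the instance is infeasible. Adding a reliable edge from the source to the sink restores feasibility, but then the chain is never used. The difficulty is to make the instance feasible without creating a cheap route.

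Our contributions are as follows:

1) We derive an outer bound on the feasible region that uses many attack sets at once (Theorem 2). It applies to cyclic networks and randomized codes.
2) We construct feasible two-way networks with $O(\log^2|\mathcal A|)$ edges whose minimum cost is at least $|\mathcal A|$ times the rate (Theorem 3). A simple code matches this within a factor of the number of edges (Theorem 1). Randomization, feedback, and end-to-end keys save at most a constant factor in this lower bound, as long as the relays have no keys.
3) We obtain an exponential lower bound in acyclic networks whose adversary is specified by the graph alone: each node has at most one traitor in-neighbor (Corollary 1).
4) For deterministic zero-error codes, we realize the $k$th power of any index coding broadcast rate as a minimum cost, up to a factor linear in the network size (Theorem 4). This gives the worst-case order $2^{\Theta(n)}$ and a reduction to subexponential approximation.
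5) For the same codes, we show that the benefit of intermediate recoding can be exponential, even relative to arbitrary linear relays (Theorem 5).

Theorem 2 combines the cut-set argument with the covering-network technique of Fischer, Lynch, and Merritt [13]. The resulting attack is a form of the Sybil attack [14]. Theorem 4 uses lexicographic products of index coding problems, which were used to amplify gaps in [15], and the product theorem of [16].

None of the exponential bounds concerns the adversary that attacks any $z$ edges. Against that adversary, $2z+1$ disjoint paths already give a cost linear in the network size.

*Paper Outline:* Section II gives the model, and Section III the upper bound. Section IV presents the outer bound. Sections V and VI treat two-way and acyclic networks. Section VII concerns recoding, and Section VIII concludes.

*Notations:* We write $[K]=\{1,\dots,K\}$. Logarithms have base two, and $h(\cdot)$ is the binary entropy function. The list $\mathbf 1_{\mathcal E}$ has entry one on every edge.

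## II. Problem Formulation

We use the model of [1]. The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with parallel edges, with source $v_s$ and sink $v_t$. The other nodes are *relays*. The adversary picks one *attack set* from a nonempty family $\mathcal A$ of subsets of $\mathcal E$ and keeps it throughout the communication. All nodes know $\mathcal G$ and $\mathcal A$.

A code has a message set $\mathcal M$ with $|\mathcal M|\ge2$ and runs for finitely many rounds. In each round, the tail of each edge sends a symbol. This symbol depends on what the node received in earlier rounds, and on the message if the node is the source. The whole sequence sent on $e$ always belongs to a fixed finite set $\mathcal X_e$, and we say that $e$ carries $b_e=\log|\mathcal X_e|$ bits. On an attacked edge, the adversary may substitute any member of $\mathcal X_e$. The code is *$\mathcal A$-error-correcting* if the sink is correct for every message, every attack set, and every substitution.

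At rate $R>0$, the code uses the flow $f_e=Rb_e/\log|\mathcal M|$. The feasible region $\mathcal F_{R,\mathcal A}$ is the closure of the set of flows that are at least the flow of some $\mathcal A$-error-correcting code. All prices in this paper are one, so the minimum cost is

$$c^{\rm opt}=\min\Big\{\sum_{e\in\mathcal E}f_e:\ \mathbf f_{\mathcal E}\in\mathcal F_{R,\mathcal A}\Big\}.$$

By [1, Theorem 1], the region is nonempty if and only if

$$\text{for all }A,A'\in\mathcal A,\text{ some path from }v_s\text{ to }v_t\text{ avoids }A\cup A'. \tag{1}$$

Such an instance is called *feasible*. Clearly $c^{\rm opt}\ge R$.

Our main lower bound allows stronger codes and assumes a weaker adversary.

*Definition 1 (Assisted Code):* In an *assisted code*, every node may use private coins and public coins. The source and the sink may share a secret key, and both are told the attack set. The relays receive neither a key nor the attack set.

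A *confined attack* may use the public coins and coins of its own, but it reads and writes only the edges of its attack set, causally. The code has *error at most $\varepsilon$* if, under every confined attack, a uniformly distributed message is decoded incorrectly with probability at most $\varepsilon$.

Every $\mathcal A$-error-correcting code is an assisted code with error zero.

## III. Upper Bound on Minimum Cost

The following flooding code keeps one candidate message for each attack set.

*Theorem 1 (Upper Bound):* In every feasible instance, $|\mathcal A|R\,\mathbf 1_{\mathcal E}\in\mathcal F_{R,\mathcal A}$. In particular, with $n=|\mathcal E|$,

$$c^{\rm opt}\le n|\mathcal A|R\le n2^nR.$$

*Proof:* Run the following procedure in parallel for all $A\in\mathcal A$. It involves only the nodes reachable from $v_s$ in $\mathcal G-A$, and only the edges between them that are outside $A$. Fix a spanning arborescence of this subgraph rooted at $v_s$.

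The source sets $x_A(v_s)=m$. Every other node $v$ takes as $x_A(v)$ the value received from its parent. Each node sends its value once on each outgoing edge of the subgraph. A node *objects* if some incoming edge of the subgraph delivers a value different from its own. Objections are then flooded through the subgraph for $|\mathcal V|$ rounds, using one bit per edge per round. The sink *accepts* $A$ if it neither objects nor receives an objection. It outputs $x_A(v_t)$ for any accepted $A$.

The true attack set $A^*$ is accepted, since its procedure uses no attacked edge. Now let $A$ be any accepted set, and take a path that avoids $A\cup A^*$. An objection by a node on this path would reach the sink, so none of its nodes objects. Its edges deliver their inputs faithfully. Hence $x_A$ is constant along the path, and $x_A(v_t)=m$.

Each edge carries at most $|\mathcal A|(\log|\mathcal M|+|\mathcal V|)$ bits. Let $|\mathcal M|\to\infty$. □

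## IV. Overlay Bound on $\mathcal F_{R,\mathcal A}$

The cut-set bound of [1] compares at most two executions of a code. We now superpose many executions, in such a way that they share some of their relays.

*Definition 2 (Overlay):* An *overlay* has $K$ sessions. Session $i\in[K]$ has an attack set $A_i\in\mathcal A$ and a node set $\mathcal V_i$ that contains $v_s$ but not $v_t$. Each node $v$ has an equivalence relation $\sim_v$ on $[K]$. We require:

- (O1) The relations at $v_s$ and $v_t$ are equality.
- (O2) If an edge from $u$ to $v$ is outside $A_i\cup A_j$, then $i\sim_u j$ if and only if $i\sim_v j$.
- (O3) If $i\sim_v j$, then $v\in\mathcal V_i$ if and only if $v\in\mathcal V_j$.

For an edge $e$ from $u$ to $v$, let $n_e$ be the number of classes of $\sim_u$ that contain a session $i$ with $e\notin A_i$, $u\in\mathcal V_i$, and $v\notin\mathcal V_i$.

*Theorem 2 (Overlay Outer Bound):* For every overlay and every assisted code with error at most $\varepsilon\le1/2$,

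$$\sum_{e\in\mathcal E}n_eb_e\ \ge\ K\big(\log|\mathcal M|-h(\varepsilon)-\varepsilon\log(|\mathcal M|-1)\big). \tag{2}$$

It is enough that the error guarantee hold against confined attacks that simulate at most $K$ copies of each node. In particular, every $\mathbf f_{\mathcal E}\in\mathcal F_{R,\mathcal A}$ satisfies $\sum_en_ef_e\ge KR$.

The proof is given in Appendix A. For $\varepsilon=1/3$, the bracket in (2) is at least $0.08\log|\mathcal M|$. Indeed, it equals $1-h(1/3)>0.081$ when $|\mathcal M|=2$, and it is at least $\frac23\log|\mathcal M|-0.919$ when $|\mathcal M|\ge3$.

*Interpretation of the Overlay Bound:* The relation $i\sim_v j$ means that node $v$ cannot tell whether session $i$ or session $j$ is the real one. It must therefore serve both. For $K=1$, the theorem says that each cut carries rate $R$ after an attack set is deleted, which is the first part of [1, Theorem 2]. For large $K$, one edge may have to serve many sessions while being counted only once.

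## V. Exponential Cost in Two-Way Networks

### A. Construction and Lower Bound

A *link* is a pair of opposite edges, which are attacked together. A *gate* consists of two parallel links, labeled $0$ and $1$.

Fix $d\ge2$. A *block* is a chain of nodes

$$v_0,v_1,\dots,v_d,\ v'_d,\dots,v'_1,v'_0 .$$

For each $i\in[d]$, one gate joins $v_{i-1}$ to $v_i$, and another joins $v'_i$ to $v'_{i-1}$. Both gates have *index* $i$. A single *central link* joins $v_d$ to $v'_d$. The nodes $v_0$ and $v'_0$ are the *terminals* of the block.

The network $\mathcal G_d$ has $d$ parallel branches from $v_s$ to $v_t$. Branch $j$ consists of two blocks in series, named $(j,0)$ and $(j,1)$. Thus $\mathcal G_d$ is series-parallel and has $n=4d(4d+1)$ edges. Its *acyclic version* keeps only the edges directed toward the sink.

For $\tau\in\{0,1\}^d$, define the attack set $A_\tau$ as follows. In branch $j$, only block $(j,\tau_j)$ is attacked. In every gate of index $i$ in that block, the link labeled $1-\tau_i$ is attacked. So $\tau$ has two roles: its $j$th bit selects a block in branch $j$, and the whole word selects the surviving path through each attacked block.

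*Theorem 3 (Exponential Cost):* Let $\varnothing\ne\Sigma\subseteq\{0,1\}^d$ and $\mathcal A=\{A_\tau:\tau\in\Sigma\}$. The following hold in $\mathcal G_d$ and in its acyclic version.

1) The instance is feasible, and $|\mathcal A|R\le c^{\rm opt}\le|\mathcal E||\mathcal A|R$.
2) Every assisted code with error at most $1/3$ satisfies $\sum_eb_e\ge0.08\,|\mathcal A|\log|\mathcal M|$.

For $\Sigma=\{0,1\}^d$, we have $|\mathcal A|=2^d\ge2^{\sqrt{|\mathcal E|}/5}$.

*Proof:* A single attack set leaves a link in every gate. If $\tau\ne\tau'$, choose $j$ with $\tau_j\ne\tau'_j$. Each block of branch $j$ is then attacked by only one of $A_\tau$ and $A_{\tau'}$, so their union leaves a link in every gate of that branch. This proves (1), and Theorem 1 gives the upper bound.

For the lower bounds, we construct an overlay with one session for each $\tau\in\Sigma$. At the terminals of all blocks, the relation is equality. At the nodes $v_i$ and $v'_i$ of block $(j,b)$, where $i\ge1$, two distinct sessions $\tau,\tau'$ are equivalent when

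$$\tau_j=\tau'_j=b\quad\text{and}\quad \tau_\ell=\tau'_\ell\ \text{ for all }\ell>i. \tag{3}$$

These are equivalence relations, and (O1) holds. For $i=0$, no two distinct sessions satisfy (3), so (3) also describes the terminals.

To check (O2), first note that the two ends of a central link have the same relation. Next, consider a link of block $(j,b)$ with index $i$ and label $c$. Suppose that it is attacked by neither of two distinct sessions $\tau,\tau'$. Unless $\tau_j=\tau'_j=b$, the sessions are inequivalent at both ends. If $\tau_j=\tau'_j=b$, then $\tau_i=\tau'_i=c$. In that case agreement beyond position $i$ is the same as agreement beyond position $i-1$. Hence (O2) holds.

Let $\mathcal V_\tau$ contain $v_s$ and, in each branch $j$, the nodes before the central link of block $(j,\tau_j)$. Distinct sessions that are equivalent at a node of branch $j$ have the same $j$th bit, so they cut that branch at the same place. Hence (O3) holds.

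Only forward central edges leave the sets $\mathcal V_\tau$. The one in block $(j,b)$ leaves $\mathcal V_\tau$ exactly when $\tau_j=b$. By (3), all these sessions are equivalent at its tail $v_d$. Therefore $n_e\le1$ on the forward central edges, and $n_e=0$ elsewhere. Theorem 2 with $K=|\Sigma|$ gives both lower bounds.

The argument applies unchanged to the acyclic version. Finally, $|\mathcal E|\le4d(4d+1)\le25d^2$. □

The theorem also holds for attacked nodes. Place a new node in the middle of every gate link, and let $A_\tau$ corrupt the corresponding nodes. Condition (1) is preserved. Any code for the new graph gives a code for $\mathcal G_d$, by letting one end of each link run its middle node. Since secure message transmission includes reliability, the lower bound applies to that task as well.

The attack needs little computation. Suppose that a code sends $B$ bits in total, and let $K=\lfloor B/(0.08\log|\mathcal M|)\rfloor+1$. If $K\le2^d$, apply the theorem to any $K$ sessions. Some attack that runs at most $K$ copies of each node then causes an error with probability above $1/3$. Thus end-to-end cryptography does not help. Keys at the relays do change the problem, since they permit authenticated flooding [17].

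### B. Looseness of Cut-Set Bounds

In any feasible instance, each cut has a forward edge outside any two attack sets. Hence $R\mathbf 1_{\mathcal E}$ satisfies the cut-set bound of [1, Theorem 2]. On $\mathcal G_d$ it also satisfies the vertex constraints of [1, Section VI]. Both relaxations in [1] therefore have value at most $|\mathcal E|R$, whereas the true cost can be $2^dR$ or more.

More generally, suppose that each constraint of an outer bound is valid for some subfamily of at most $K$ attack sets. By Theorem 1, the flow $KR\mathbf 1_{\mathcal E}$ satisfies all these constraints. A bound that is polynomially tight on $\mathcal G_d$ must therefore use exponentially many attack sets in a single constraint.

### C. Locally Bounded Traitors

The family above is tailored to the network. In the locally bounded model [18], the graph itself determines the adversary. For undirected networks of known topology, optimal resilience is attained by propagating the message along all paths [19]. We consider the directed form of this model.

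Call a set of relays *admissible* if every node has at most one in-neighbor in it. The adversary chooses an admissible set and controls all edges leaving it.

*Corollary 1 (Locally Bounded Adversary):* For each $d\ge2$, there is a simple acyclic network with $O(d^3)$ nodes and edges that is feasible against this adversary, and in which every assisted code with error at most $1/3$ sends at least $0.08\cdot2^d\log|\mathcal M|$ bits.

The proof is given in Appendix B. The network contains some nodes without outgoing edges, which serve only to constrain the adversary.

## VI. Minimum Cost in Directed Acyclic Networks

For $\mathcal A$-error-correcting codes, we can replace the exponent $\sqrt n$ by $n$. We can also prescribe the growth rate of the cost.

### A. Preliminary

An index coding problem $H$ has $N$ messages and $N$ receivers. Receiver $i$ wants message $i$ and knows the messages in $S_i\subseteq[N]\setminus\{i\}$. A sender that knows all messages broadcasts one word, and every receiver must decode without error.

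The *broadcast rate* $\beta(H)\ge1$ is the infimum of the ratio of broadcast length to message length. Repetition and padding give two standard facts:

- A code with message alphabet $\mathcal M$ and broadcast alphabet $\mathcal Y$ has $\log|\mathcal Y|\ge\beta(H)\log|\mathcal M|$.
- For each $\delta>0$ and all large $L$, messages of $L$ bits can be served with $\lfloor(\beta(H)+\delta)L\rfloor$ bits.

The lexicographic power $H^k$ has one message and one receiver for each word $w\in[N]^k$. Receiver $w$ knows message $w'\ne w$ if and only if $w'_\ell\in S_{w_\ell}$, where $\ell$ is the last position at which the two words differ.

*Lemma 1 (Equation (7) of [16], iterated):* $\beta(H^k)=\beta(H)^k$.

### B. Construction

Fix $H$ with $N\ge2$, and fix $k\ge1$. The network $\mathcal T(H,k)$ has nodes $u_0=v_s,u_1,\dots,u_k$, nodes $a_{\ell,j}$ for $\ell\in[k]$ and $j\in[N]$, and the sink $v_t$. Its edges are:

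- an *entry edge* $u_{\ell-1}\to a_{\ell,j}$, an edge $a_{\ell,j}\to u_\ell$, and a *side edge* $a_{\ell,j}\to v_t$, for each $(\ell,j)$;
- the *exit edge* $e^*$ from $u_k$ to $v_t$;
- a set $\mathcal D=\{0,\dots,q\}\times\{0,1\}$ of *direct edges* from $v_s$ to $v_t$, where $q=k\lceil\log N\rceil$.

The number of edges is $n=3kN+2q+3\le6kN$.

Encode the words $w\in[N]^k$ as distinct strings $\sigma(w)\in\{0,1\}^q$, and put

$$P_w=\{(0,0)\}\cup\{(i,\sigma_i(w)):i\in[q]\}\subseteq\mathcal D.$$

Let $T_w$ consist of the entry edges into $a_{\ell,j}$ with $j\ne w_\ell$, and the side edges out of $a_{\ell,j}$ with $j\notin S_{w_\ell}$. Each word $w$ gives two attack sets, called *partners*:

$$T_w\cup P_w\qquad\text{and}\qquad T_w\cup(\mathcal D\setminus P_w).$$

Every attack set contains exactly half of $\mathcal D$, and different attack sets contain different halves. Hence

$$\text{two attack sets cover }\mathcal D\text{ only if they are partners.} \tag{4}$$

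The partners for $w$ both avoid the path through $a_{1,w_1},u_1,\dots,a_{k,w_k},u_k$. The instance is therefore feasible.

*Theorem 4 (Index Coding Powers):* In $\mathcal T(H,k)$, the smallest value of $f_{e^*}$ over $\mathcal F_{R,\mathcal A}$ is $\beta(H)^kR$, and

$$\beta(H)^kR\le c^{\rm opt}\le n\,\beta(H)^kR.$$

The proof is given in Appendix C.

### C. Worst-Case Cost and Approximation

*Corollary 2 (Worst-Case Cost):* The largest minimum cost among feasible instances with at most $n$ edges is $2^{\Theta(n)}R$. The same holds among acyclic instances.

*Proof:* Let $H$ have two messages and no side information, so that $\beta(H)=2$. Then $\mathcal T(H,k)$ has $8k+3$ edges and cost at least $2^kR$. Theorem 1 gives the upper bound. □

Since $R\le c^{\rm opt}\le n2^nR$, the minimum cost is trivially approximable within a factor $2^{O(n)}$. Any substantial improvement would have the following consequence, whatever its running time.

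*Corollary 3 (Approximation):* Let $\alpha(n)\ge1$ be a computable rational-valued function with $\log\alpha(n)=o(n)$. Suppose that an algorithm estimates $c^{\rm opt}$ within a factor $\alpha(|\mathcal E|)$ for every feasible acyclic instance with $R=1$. Then there is an algorithm that computes the broadcast rate of any index coding problem to any requested precision.

*Proof:* Run the algorithm on $\mathcal T(H,k)$, which has $n_k\le6kN$ edges. By Theorem 4, the $k$th root of its output is within a factor $(n_k\alpha(n_k))^{1/k}$ of $\beta(H)$. This factor is computable and tends to one. Increase $k$ until it is small enough. □

Corollary 3 is a reduction and not an unconditional impossibility result. No algorithm for approximating $\beta$ to arbitrary precision is known.

The exact comparison $\beta(H)<K$, for a given $H$ and integer $K$, is undecidable [20, Theorem 9]. By Theorem 4, $(c^{\rm opt}/R)^{1/k}\to\beta(H)$ along the networks $\mathcal T(H,k)$. It is thus undecidable whether this growth rate is below a given integer.

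## VII. Benefit of Intermediate Recoding

The example in [1, Section VIII-A] shows that recoding can save a factor linear in the number of attacked edges. For general attack families the saving can be exponential.

Say that a code has *linear relays* if every $\mathcal X_e$ is a vector space over one finite field and every relay applies linear maps. The source encoder and the decoder may be arbitrary. This class includes forwarding, with any splitting and copying of bits.

*Theorem 5 (Benefit of Recoding):* For each $d\ge1$, there is a feasible acyclic instance with $n=6d+1$ edges and $c^{\rm opt}\le nR$ in which every $\mathcal A$-error-correcting code with linear relays costs at least $3^dR$. In every feasible instance with $n$ edges, forwarding costs at most $n2^nc^{\rm opt}$.

*Proof:* Take one block of Section V, directed from $v_0=v_s$ to $v'_0=v_t$, but with three edges in each gate. The adversary may attack any one edge of every gate. Sending the message on all edges and taking a majority after each gate costs $nR$.

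Now fix a code with linear relays. The sink receives $\Phi(x(m),z)$, where $x(m)$ is the source's word, $z$ lists the additive errors, and $\Phi$ is linear. For $\tau\in[3]^d$, let $A^+_\tau$ contain all gate edges except the edge labeled $\tau_i$ in each gate of index $i$. This set is the union of two attack sets $A',A''$.

Suppose that $\Phi(x(m),z)=\Phi(x(m'),z')$, with $z$ and $z'$ supported on $A^+_\tau$. Write $z-z'=z_1-z_2$, with $z_1$ supported on $A'$ and $z_2$ on $A''$. Then $\Phi(x(m),z_1)=\Phi(x(m'),z_2)$, which forces $m=m'$. So a sink that is told $\tau$ can correct every attack on $A^+_\tau$. In other words, we have an assisted code with error zero against the family $\{A^+_\tau\}$.

Use one session for each $\tau$. At $v_i$ and $v'_i$, declare two sessions equivalent if they agree beyond position $i$. Cut every session at the central edge. Conditions (O1)–(O3) hold as in Theorem 3. We have $n_e=1$ on the central edge and $n_e=0$ elsewhere, so Theorem 2 gives a flow of at least $3^dR$ on that edge.

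For the last assertion, the code of [1, Theorem 1] forwards the message on at most $2^n$ paths, and $c^{\rm opt}\ge R$. □

## VIII. Conclusion

Against a general Byzantine adversary, a feasible network need not admit any economical flow. With unit prices, the worst-case cost is linear in the number of attack sets, up to a factor of the network size. It can be exponential even when both endpoints know which edges are attacked, because the relays do not know whom they are serving.

For deterministic zero-error codes, the worst-case order in the number of edges is $2^{\Theta(n)}$. For randomized codes, we have only located it between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. Closing this gap, and deciding whether Corollary 1 extends to undirected networks, are left open.

## Appendix A
## Proof of Theorem 2

We build a virtual network and run the code in it.

For each node $v$, create one copy for each class of $\sim_v$. Write $v^i$ for the copy whose class contains $i$. Each copy has an input port for every edge entering $v$ and an output port for every edge leaving $v$.

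For each session $i$ and each edge $e\notin A_i$ from $u$ to $v$, wire output $e$ of $u^i$ to input $e$ of $v^i$. By (O2), two sessions that both use $e$ prescribe either the same wire, or wires with different tails and different heads. Hence each port has at most one wire. Feed a fixed member of $\mathcal X_e$ to every input port $e$ that has no wire.

By (O1), each session has its own source and sink. Give $v_s^i$ a uniform message $M_i$, independently for different $i$. Give $v_s^i$ and $v_t^i$ the set $A_i$ and a fresh shared key. All copies have independent private coins and the same public coins. Let $\hat M_i$ be the output of $v_t^i$.

*Step 1: Each session is a real execution.* The nodes $v^i$, for $v\in\mathcal V$, form a copy of the network. Each edge outside $A_i$ is wired faithfully within this copy, and its two ports have no other wire. The copy therefore interacts with the rest of the virtual network only through ports of edges in $A_i$.

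An adversary that controls $A_i$ can simulate all other copies round by round, choosing their messages, keys, and private coins itself. It reads and writes only edges of $A_i$, so this is a confined attack. It uses at most $K$ copies of each node. Hence $\Pr\{\hat M_i\ne M_i\}\le\varepsilon$, and Fano's inequality gives

$$I(M_i;\hat M_i)\ge\log|\mathcal M|-h(\varepsilon)-\varepsilon\log(|\mathcal M|-1). \tag{5}$$

*Step 2: All sessions cross one cut.* Call $v^i$ *near* if $v\in\mathcal V_i$, and *far* otherwise. This is well defined by (O3). All sources are near, and all sinks are far. Exactly $n_e$ wires for edge $e$ lead from a near copy to a far copy. Let $Z$ list the sequences on these wires, so that $H(Z)\le\sum_en_eb_e$.

Let $W$ list the public coins, all keys, and the private coins of the far copies. It is independent of the messages. By induction on the rounds, everything seen by the far copies is a function of $(W,Z)$. Since the messages are independent,

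$$\begin{aligned}
\sum_{i=1}^K I(M_i;\hat M_i)&\le\sum_{i=1}^K I(M_i;W,Z)\le I(M_1,\dots,M_K;W,Z)\\
&=I(M_1,\dots,M_K;Z\mid W)\le\sum_en_eb_e .
\end{aligned}$$

Together with (5), this proves (2). Taking $\varepsilon=0$ and passing to the closure proves the statement about flows. □

## Appendix B
## Proof of Corollary 1

Start from the acyclic version of $\mathcal G_d$ with all $2^d$ attack sets, and modify it as follows.

1) Replace each relay by three copies. Replace the end of each branch by three copies of its own, and join these $3d$ nodes to a new sink. Keep the source.
2) Replace each central edge by the nine edges between the copies of its ends.
3) Replace each gate edge by a *gate node*. It receives from all copies of the old tail and sends to all copies of the old head.
4) For each pair of gate nodes whose edges lie together in no $A_\tau$, add a *monitor*. Its in-neighbors are these two nodes, and it has no outgoing edge.

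*Size.* The edge labeled $c$ in a gate of index $i$ in block $(j,b)$ belongs to $A_\tau$ exactly when $\tau_j=b$ and $\tau_i=1-c$. Call these two conditions its *prescriptions*.

There are $8d^2$ gate edges, and each prescription is made by at most $8d$ of them. So at most $64d^3$ pairs make opposite prescriptions. Only $4d$ edges contradict themselves, and they occur in at most $32d^3$ pairs. The new graph therefore has $O(d^3)$ nodes and edges. It is simple and acyclic.

*Feasibility.* Let $B$ and $B'$ be admissible. The three copies of a node have a common out-neighbor, so at least one of them is outside $B\cup B'$. The two nodes of a gate also have a common out-neighbor, so each admissible set contains at most one of them. It suffices to find a branch in which no gate lies entirely in $B\cup B'$.

If one of the two sets has at most one gate node, choose a branch in which it has none. Otherwise, the monitors ensure that the gate nodes of $B$ make pairwise compatible prescriptions. These prescriptions are then jointly compatible, so the corresponding edges lie in a single $A_\tau$. Likewise, those of $B'$ lie in a single $A_{\tau'}$. The proof of Theorem 3 supplies the required branch.

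*Lower bound.* The set $B_\tau$ of gate nodes corresponding to $A_\tau$ is admissible. Indeed, it contains at most one node of each gate and at most one in-neighbor of each monitor, and no other node has a gate node as an in-neighbor apart from the copies that follow that gate.

Given an assisted code for the new graph, build one for the acyclic version of $\mathcal G_d$. Each old node runs its copies and the gate nodes on its outgoing edges. The old sink also runs the new sink, and the monitors are discarded. An old gate edge carries the three outputs of its gate node to the next copies. An old central edge carries its nine sequences.

The total number of bits does not increase, and every confined attack on $A_\tau$ is available to the traitors $B_\tau$. Theorem 3 now applies. □

## Appendix C
## Proof of Theorem 4

Write $\beta=\beta(H)$.

*Lower bound.* Fix an $\mathcal A$-error-correcting code. The network is acyclic, so we can evaluate the complete sequences of its nodes in topological order.

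Given $\mathbf x=(x_w:w\in[N]^k)$ with entries in $\mathcal M$, form a tree of copies. For each suffix $\rho=(w_{\ell+1},\dots,w_k)$, there is a copy $u_\ell^\rho$ and, if $\ell\ge1$, there are copies $a_{\ell,j}^\rho$ for $j\in[N]$. They are connected as follows.

- The source copy $u_0^w$ has message $x_w$.
- The copy $a_{\ell,j}^\rho$ receives what $u_{\ell-1}^{(j,\rho)}$ sends on the entry edge to $a_{\ell,j}$.
- The copy $u_\ell^\rho$ receives the outputs of $a_{\ell,1}^\rho,\dots,a_{\ell,N}^\rho$.

Let $y(\mathbf x)\in\mathcal X_{e^*}$ be the output of the single copy of $u_k$. We claim that $y$ is an index code for $H^k$.

Fix $w$, and let the real message be $x_w$. On each attacked entry edge of $T_w$, the adversary supplies the input of the corresponding copy $a_{\ell,j}^{\rho}$, where $\rho=(w_{\ell+1},\dots,w_k)$. On each attacked side edge it supplies a fixed sequence. By induction on $\ell$, the real nodes then behave as the copies with the suffixes of $w$. In particular, $e^*$ carries $y(\mathbf x)$.

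An unattacked side edge leaves a node $a_{\ell,j}$ with $j\in S_{w_\ell}$. Its sequence depends only on those $x_{w'}$ for which $w'_\ell=j$ and $w'$ agrees with $w$ beyond position $\ell$. Receiver $w$ of $H^k$ knows all these messages.

Suppose that $\mathbf x$ and $\mathbf x'$ agree on the side information of receiver $w$, that $y(\mathbf x)=y(\mathbf x')$, and that $x_w\ne x'_w$. Consider two executions.

1) The message is $x_w$ and the attack set is $T_w\cup P_w$. On $T_w$, the adversary acts as above using $\mathbf x$. On $P_w$, it supplies what the source would send for $x'_w$.
2) The message is $x'_w$ and the attack set is $T_w\cup(\mathcal D\setminus P_w)$. On $T_w$, the adversary acts as above using $\mathbf x'$. On $\mathcal D\setminus P_w$, it supplies what the source would send for $x_w$.

The source has no incoming edge, so its sequences depend only on its message. The two executions thus agree on all direct edges, all side edges, and $e^*$. The sink cannot be correct in both, and this contradiction proves the claim.

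By Lemma 1, $b_{e^*}\ge\beta^k\log|\mathcal M|$. Hence $f_{e^*}\ge\beta^kR$ throughout $\mathcal F_{R,\mathcal A}$.

*Upper bound.* Fix $\delta>0$. Let the message have $L_0$ bits, with $L_0$ large, and put $L_\ell=\lfloor(\beta+\delta)L_{\ell-1}\rfloor\ge L_{\ell-1}$.

The source sends its message $y_0=m$ on every direct edge. For each $\ell$, node $u_{\ell-1}$ sends its word $y_{\ell-1}$ on all its entry edges. Each $a_{\ell,j}$ forwards what it receives to both $u_\ell$ and $v_t$. Node $u_\ell$ applies an index code for $H$ to its $N$ inputs and obtains a word $y_\ell$ of $L_\ell$ bits. Finally, $u_k$ sends $y_k$ on $e^*$.

Call an attack set *plausible* if all direct edges outside it deliver the same value, and call that value its *candidate*. The true attack set is plausible, with candidate $m$. If all plausible sets have the same candidate, the sink outputs it.

Otherwise, the sink takes two plausible sets with different candidates. They must cover $\mathcal D$, so by (4) they are partners for some word $w$. At least one of them has a candidate different from $m$. By (4) again, that set is the partner of the true attack set. Therefore $w$ is the word of the true attack set.

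The sink now decodes backward, starting from $y_k$. Suppose that it knows $y_\ell$. The side edges with $j\in S_{w_\ell}$ are unattacked, so they deliver the corresponding inputs of $u_\ell$. The decoder of receiver $w_\ell$ then recovers the input from $a_{\ell,w_\ell}$. This input equals $y_{\ell-1}$, because the entry edge of that node is unattacked. After $k$ steps, the sink obtains $m$.

Every edge carries at most $(\beta+\delta)^kL_0$ bits. Letting $\delta\to0$ gives $\beta^kR\,\mathbf 1_{\mathcal E}\in\mathcal F_{R,\mathcal A}$, which proves the remaining assertions. □

## References

[1] Z. Xiao, Y. Li, M. Zhao, X. Xu, and J. Wang, "Allocation of network error correction flow to combat Byzantine attacks," *IEEE Trans. Commun.*, vol. 63, no. 7, 2015.

[2] R. W. Yeung and N. Cai, "Network error correction, I: Basic concepts and upper bounds," and N. Cai and R. W. Yeung, "Network error correction, II: Lower bounds," *Commun. Inf. Syst.*, vol. 6, no. 1, 2006.

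[3] S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, "Network error correction with unequal link capacities," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, pp. 1144–1164, 2011.

[4] O. Kosut, L. Tong, and D. Tse, "Polytope codes against adversaries in networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, pp. 3308–3344, 2014.

[5] A. Ravagnani and F. R. Kschischang, "Adversarial network coding," arXiv:1706.05468, 2017.

[6] A. Beemer, A. B. Kılıç, and A. Ravagnani, "Network decoding," arXiv:2205.14655, 2022.

[7] W. Huang, M. Langberg, and J. Kliewer, "Connecting multiple-unicast and network error correction: Reduction and unachievability," in *Proc. IEEE Int. Symp. Inf. Theory*, 2015, arXiv:1504.04930.

[8] D. Dolev, C. Dwork, O. Waarts, and M. Yung, "Perfectly secure message transmission," *J. ACM*, vol. 40, no. 1, pp. 17–47, 1993.

[9] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, vol. 13, no. 1, pp. 31–60, 2000.

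[10] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," in *Proc. ACM PODC*, 2002.

[11] Y. Desmedt, Y. Wang, and M. Burmester, "A complete characterization of tolerable adversary structures for secure point-to-point transmissions without feedback," in *Proc. ISAAC*, 2005.

[12] M. Fitzi and U. Maurer, "Efficient Byzantine agreement secure against general adversaries," in *Proc. DISC*, 1998.

[13] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, no. 1, pp. 26–39, 1986.

[14] J. R. Douceur, "The Sybil attack," in *Proc. IPTPS*, 2002.

[15] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," in *Proc. IEEE FOCS*, 2011.

[16] F. Arbabjolfaei and Y.-H. Kim, "Generalized lexicographic products and the index coding capacity," arXiv:1608.03689.

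[17] R. Perlman, "Network layer protocols with Byzantine robustness," Ph.D. dissertation, MIT, 1988.

[18] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," in *Proc. ACM PODC*, 2004.

[19] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distrib. Comput.*, vol. 30, 2017.

[20] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918, 2026.
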